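\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[round]{natbib}

\newcommand{\ch}{\mathrm{CH}}
\newcommand{\sh}{\mathrm{SH}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Unique Histories in Deterministic\\ Totally-Ordered-Time Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies deterministic games with finitely many players in which time is totally ordered and every nonempty set of times has an infimum.
\citet{Kawamori2022} proved that strategies obeying three axioms generate exactly one complete history in every subgame.
We give a short, self-contained proof that uses neither transfinite induction nor Zorn's lemma.
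The proof needs only two of the axioms, traceability and initial uniqueness.
\end{abstract}

\noindent\textbf{Keywords:} totally-ordered-time game; consistent history; separation time; ultrametric contraction

\noindent\textbf{JEL classification codes:} C72; C73

\section{Introduction}\label{sec:introduction}

When time is continuous, there is no next period, and play cannot be computed from the strategies one period at a time.
A strategy tuple may be compatible with no complete history, or with many.
Strategies must therefore be restricted before payoffs can be attached to them.

\citet{Bergin1993} restricted them by inertia, and \citet{Kamada2021} by traceability and frictionality.
\citet{Kawamori2022} unified the deterministic versions of these restrictions.
He allowed finitely many players and any totally ordered set of times whose nonempty subsets have infima, and he imposed three axioms on each strategy in each subgame.
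Under \emph{traceability}, the player can follow the strategy against any given behavior of the opponents.
Under \emph{well-orderedness}, the stretches of time over which her action is constant are well-ordered whenever she follows it.
Under \emph{initial uniqueness}, any two histories in which she follows it assign her the same actions for a short while.
His main theorem is that a tuple of such strategies generates exactly one complete history in every subgame.

This paper gives a simpler proof of that theorem.
The idea is to look at the time at which two histories separate.
Initial uniqueness says that a player who follows her strategy in both histories is never among the first whose actions separate.
Among finitely many players someone has to be first, so there is at most one consistent history.
For existence, we send each history to the tuple of the players' responses to it, which traceability supplies.
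By the same observation, this map strictly postpones separation.
We obtain a fixed point in one step, by pasting together the initial segments on which histories agree with their own images.

Well-orderedness is never used, so the result is somewhat stronger than the original one.
The fixed-point step is a special case of the ultrametric Banach theorem of \citet{PriessCrampe1990}.
It takes only a few lines here, and we prove it in full.
No result from the literature is assumed.
Like Kawamori's theorem, ours concerns deterministic games and makes no assertion about measurability.

Section \ref{sec:model} fixes the setting, and Section \ref{sec:results} states the theorem.
Section \ref{sec:literature} compares the theorem and its proof with earlier work, and Section \ref{sec:conclusion} sums up.
All proofs are in the Appendix.

\section{Model}\label{sec:model}

The setting is that of \citet{Kawamori2022}, with the following primitives.
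\begin{itemize}
 \item The players form a nonempty finite set $N$.
 \item The times form a nonempty totally ordered set $(T,\leq)$ in which every nonempty subset has an infimum.\footnote{Kawamori also lists the existence of a least time and of suprema of nonempty sets bounded above. We do not use these properties. Payoff functions play no part in the theorem and are omitted.}
 \item The actions of player $i \in N$ form a nonempty set $A_i$.
\end{itemize}

For histories we use the following notation.
\begin{itemize}
 \item $T_{<t}$, $T_{>t}$ and $T_{\geq t}$ are the sets of times $s$ with $s<t$, $s>t$ and $s \geq t$, respectively, and $[t,r) := T_{\geq t} \cap T_{<r}$.
 \item $H := (\prod_{i \in N} A_i)^T$ is the set of \emph{complete histories}.
 For $h \in H$, the function $h_i : T \to A_i$ is the $i$th coordinate of $h$, and $h_{-i}$ is the tuple of the other coordinates.
 We write $h = (h_i,h_{-i})$.
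 \item $h^t$ is the restriction of $h$ to $T_{<t}$.
 \item $\sh^t(h) := \{g \in H : g^t = h^t\}$ is the set of complete histories of the subgame that follows $h^t$, and $\sh_i^t(h) := \{g \in \sh^t(h) : g_{-i} = h_{-i}\}$.
\end{itemize}

For strategies we use the following notation.
\begin{itemize}
 \item A \emph{strategy} $\sigma_i$ of player $i$ assigns an action $\sigma_i^t(h) \in A_i$ to each $(t,h) \in T \times H$, in such a way that $h^t = g^t$ implies $\sigma_i^t(h) = \sigma_i^t(g)$.
 \item $\Sigma_i$ is the set of these strategies, and $\Sigma := \prod_{i \in N} \Sigma_i$.
\end{itemize}

\section{Results}\label{sec:results}

The definition and axioms below are those of \citet{Kawamori2022}, with his numbering.
He credits Definition \ref{def:consistency} and Axiom \ref{ax:traceability} to \citet{Kamada2021}.

Definition \ref{def:consistency} describes the histories in which strategies are followed from time $t$ on.
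\begin{definition}\label{def:consistency}
 For $t \in T$, $i \in N$ and $\sigma_i \in \Sigma_i$, the set of histories \emph{$t$-consistent with $\sigma_i$} is
 \[
  \ch_i^t(\sigma_i) := \{h \in H : h_i(s) = \sigma_i^s(h) \text{ for all } s \in T_{\geq t}\}.
 \]
 For $\sigma \in \Sigma$, the set of histories \emph{$t$-consistent with $\sigma$} is $\ch^t(\sigma) := \bigcap_{i \in N} \ch_i^t(\sigma_i)$.
\end{definition}

Each axiom is a condition on one strategy $\sigma_i$ of one player $i$.
Axiom \ref{ax:traceability} lets her follow $\sigma_i$ whatever the past and whatever the opponents do.
\begin{axiom}[Traceability]\label{ax:traceability}
 The set $\sh_i^t(h) \cap \ch_i^t(\sigma_i)$ is nonempty for all $t \in T$ and $h \in H$.
\end{axiom}

Axiom \ref{ax:well-orderedness} is recorded only for comparison.
Give $T_{\geq t}$ its order topology, and let $\pi_i^t(h)$ consist of the maximal connected subsets of $T_{\geq t}$ on which $h_i$ is constant.
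One such set precedes another if each of its points precedes each point of the other.
\begin{axiom}[Well-orderedness]\label{ax:well-orderedness}
 Precedence well-orders $\pi_i^t(h)$ for all $t \in T$ and $h \in \ch_i^t(\sigma_i)$.
\end{axiom}

Axiom \ref{ax:initial_uniqueness} compares two histories that have a common past and in which player $i$ follows $\sigma_i$.
The opponents may behave differently in the two histories from time $t$ on.
\begin{axiom}[Initial uniqueness]\label{ax:initial_uniqueness}
 Whenever $t \in T$, $T_{>t} \neq \emptyset$, $g,f \in \ch_i^t(\sigma_i)$ and $g^t = f^t$, the functions $g_i$ and $f_i$ agree on $[t,r)$ for some $r \in T_{>t}$.
\end{axiom}

By Theorem \ref{thm:main}, the first and third axioms already determine play in every subgame.
Theorem 1 of \citet{Kawamori2022} is the same statement with Axiom \ref{ax:well-orderedness} as an additional hypothesis.
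\begin{theorem}\label{thm:main}
 Suppose that $\sigma \in \Sigma$ and that every $\sigma_i$ satisfies Axioms \ref{ax:traceability} and \ref{ax:initial_uniqueness}.
 Then, for all $t \in T$ and $h \in H$, the set $\sh^t(h) \cap \ch^t(\sigma)$ has exactly one element.
\end{theorem}
\begin{proof}
 The proof occupies Appendices \ref{sec:lemmas} and \ref{sec:proof_main}.
\end{proof}

\section{Relationship with literature}\label{sec:literature}

Proposition \ref{prop:strict} shows that Theorem \ref{thm:main} covers strategies that the three axioms together exclude.
\begin{proposition}\label{prop:strict}
 If $T$ is the real interval $[0,1]$ and $A_i = \{0,1\}$, then some $\sigma_i \in \Sigma_i$ satisfies Axioms \ref{ax:traceability} and \ref{ax:initial_uniqueness} and violates Axiom \ref{ax:well-orderedness}.
\end{proposition}
\begin{proof}
 Appendix \ref{sec:proof_strict} gives an example.
\end{proof}

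The only earlier proof of Kawamori's theorem that we know is his own, which rests on eleven lemmas (his Lemmas 1--3 and 5--12).
He shows that the common refinement of finitely many well-ordered partitions is well-ordered, and obtains uniqueness of partial plays by transfinite induction along such a refinement.
He then pastes the partial plays together and extends the result at the supremum of their domains.
Our proof retains two of his ideas: pasting, and combining the players' separate responses into one history, which he does in the extension step.
We treat this combination as a map on the whole subgame and show that it is a contraction.
This removes the partitions, the induction, the lemmas on partially consistent histories and the extension step.

The fixed-point principle that we use, Lemma \ref{lem:fixed_point}, is known.
With its order reversed, the separation time is an ultrametric.
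\citet{PriessCrampe1990} and \citet{PriessCrampe1993} proved that a strictly contracting self-map of a spherically complete ultrametric space has a unique fixed point.
\citet{Naundorf2000} and \citet{Matsikoudis2013} gave related theorems that apply to signals in time.
The latter authors, who allow partially ordered distances, argue by a maximal chain or by transfinite recursion.
Neither is needed in our totally ordered setting.
The initial segments that we paste correspond to a standard tool of this literature, the ball around a point whose radius is the distance to its image.
Inequality \eqref{eq:compatible} is the ultrametric analogue of the inequality on which \citet{Palais2007} based his proof of Banach's theorem.
Our contribution is the direct reduction of the game-theoretic theorem to this short argument.

\section{Conclusion}\label{sec:conclusion}

In the model of Section \ref{sec:model}, traceability provides a response map, and initial uniqueness makes it a strict contraction.
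Its fixed point is the unique consistent history.

\citet{Kawamori2022} closes by asking whether a natural weaker system of axioms yields the same conclusion.
By Theorem \ref{thm:main} and Proposition \ref{prop:strict}, deleting well-orderedness from his list gives a strictly weaker system that suffices.

\appendix
\section*{Appendix}

Add to $T$ a new element $\infty$ that exceeds every time.
The \emph{separation time} of two functions $x,y$ on $T$ is
\[
 \tau(x,y) := \inf\{s \in T : x(s) \neq y(s)\}, \qquad \text{where } \inf\emptyset := \infty.
\]
Thus $\tau$ is symmetric, and $\tau(x,y) = \infty$ exactly when $x = y$.
By the definition of an infimum, for every $r \in T \cup \{\infty\}$,
\begin{equation}\label{eq:meaning}
 \tau(x,y) \geq r \iff x(s) = y(s) \text{ for all times } s < r.
\end{equation}
Agreement before $r$ is transitive, and two histories agree before $r$ exactly when their finitely many coordinates all do.
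Hence, for functions $x,y,w$ on $T$ and for $g,f \in H$,
\begin{align}
 \tau(x,w) &\geq \min\{\tau(x,y),\tau(y,w)\}, \label{eq:triangle}\\
 \tau(g,f) &= \min_{i \in N} \tau(g_i,f_i). \label{eq:coordinates}
\end{align}
In Appendices \ref{sec:lemmas} and \ref{sec:proof_main}, we fix $t \in T$ and $h \in H$ and write $X := \sh^t(h)$.

\section{Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:not_first}
 Suppose that $\sigma_i \in \Sigma_i$ satisfies Axiom \ref{ax:initial_uniqueness}.
 If $g,f \in X \cap \ch_i^t(\sigma_i)$ are distinct, then $\tau(g_i,f_i) > \tau(g,f)$.
\end{lemma}
\begin{proof}
 Put $s := \tau(g,f) \in T$.
 By \eqref{eq:meaning}, $g^s = f^s$ and $s \geq t$, so $g,f \in \ch_i^s(\sigma_i)$.
 If $T_{>s} \neq \emptyset$, Axiom \ref{ax:initial_uniqueness} gives $r > s$ such that $g_i$ and $f_i$ agree on $[s,r)$.
 They also agree before $s$, so $\tau(g_i,f_i) \geq r > s$.
 If $T_{>s} = \emptyset$, then $g_i(s) = \sigma_i^s(g) = \sigma_i^s(f) = f_i(s)$ shows that $g_i = f_i$, so $\tau(g_i,f_i) = \infty > s$.
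\end{proof}

\begin{lemma}\label{lem:fixed_point}
 Suppose that $\Phi : X \to X$ satisfies $\tau(\Phi g,\Phi f) > \tau(g,f)$ for all distinct $g,f \in X$.
 Then $\Phi$ has a fixed point.
\end{lemma}
\begin{proof}
 Put $e(g) := \tau(g,\Phi g)$.
 For distinct $g,f \in X$, two applications of \eqref{eq:triangle} give $\tau(g,f) \geq \min\{e(g),\tau(\Phi g,\Phi f),e(f)\}$.
 The middle term exceeds $\tau(g,f)$, so it is not the minimum.
 Therefore
 \begin{equation}\label{eq:compatible}
  \tau(g,f) \geq \min\{e(g),e(f)\}.
 \end{equation}
 By \eqref{eq:compatible} and \eqref{eq:meaning}, for each $s \in T$, all $g \in X$ with $e(g) > s$ take the same value at $s$.
 Let $z(s)$ be this value, or $h(s)$ if there is no such $g$.
 Every member of $X$ agrees with $h$ before $t$, so $z \in X$.

 By construction and \eqref{eq:meaning}, $\tau(z,g) \geq e(g)$ for every $g \in X$.
 Taking $g = \Phi z$ yields
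 \[
  \tau(z,\Phi z) \geq \tau(\Phi z,\Phi(\Phi z)).
 \]
 By the hypothesis on $\Phi$, this forces $z = \Phi z$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

\paragraph{Existence}

For $g \in X$ and $i \in N$, Axiom \ref{ax:traceability} supplies an element of $\sh_i^t(g) \cap \ch_i^t(\sigma_i)$.
Let $(\Phi g)_i$ be its $i$th coordinate.\footnote{No choice is involved. Two distinct such elements $x,y$ would differ only in coordinate $i$, so that $\tau(x_i,y_i) = \tau(x,y)$, contrary to Lemma \ref{lem:not_first}.}
This defines a map $\Phi : X \to X$ with
\begin{equation}\label{eq:response}
 ((\Phi g)_i,g_{-i}) \in X \cap \ch_i^t(\sigma_i)
 \qquad \text{for all } g \in X \text{ and } i \in N.
\end{equation}

Take distinct $g,f \in X$ and any $i \in N$, and put $x := ((\Phi g)_i,g_{-i})$ and $y := ((\Phi f)_i,f_{-i})$.
Suppose that $\tau(x_i,y_i) \leq \tau(g,f)$.
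Then $x \neq y$, because $\tau(g,f) < \infty$.
Moreover, for every $j \neq i$,
\[
 \tau(x_j,y_j) = \tau(g_j,f_j) \geq \tau(g,f) \geq \tau(x_i,y_i).
\]
So $\tau(x,y) = \tau(x_i,y_i)$ by \eqref{eq:coordinates}.
In view of \eqref{eq:response}, this contradicts Lemma \ref{lem:not_first}.

Hence $\tau((\Phi g)_i,(\Phi f)_i) > \tau(g,f)$ for every $i$, and \eqref{eq:coordinates} gives $\tau(\Phi g,\Phi f) > \tau(g,f)$.
By Lemma \ref{lem:fixed_point}, there is $z \in X$ with $\Phi z = z$.
By \eqref{eq:response}, $z \in \ch_i^t(\sigma_i)$ for every $i$, that is, $z \in X \cap \ch^t(\sigma)$.

\paragraph{Uniqueness}

If $g,f \in X \cap \ch^t(\sigma)$ were distinct, Lemma \ref{lem:not_first} would give $\tau(g_i,f_i) > \tau(g,f)$ for every $i \in N$, contrary to \eqref{eq:coordinates}.
\qed

\section{Proof of Proposition \ref{prop:strict}}\label{sec:proof_strict}

Let $a : [0,1] \to \{0,1\}$ be the indicator function of $\{1,1/2,1/3,\dots\}$, and put $\sigma_i^s(h) := a(s)$ for all $s \in T$ and $h \in H$.
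Then $\sigma_i \in \Sigma_i$, and $h \in \ch_i^t(\sigma_i)$ exactly when $h_i = a$ on $[t,1]$.

\paragraph{Satisfaction of Axioms \ref{ax:traceability} and \ref{ax:initial_uniqueness}}

Given $t$ and $h$, replacing $h_i$ by $a$ on $[t,1]$ produces an element of $\sh_i^t(h) \cap \ch_i^t(\sigma_i)$.
The $i$th coordinates of any two members of $\ch_i^t(\sigma_i)$ agree on all of $[t,1]$.

\paragraph{Violation of Axiom \ref{ax:well-orderedness}}

Take $h \in H$ with $h_i = a$, so that $h \in \ch_i^0(\sigma_i)$.
Every nondegenerate interval contains a zero of $a$, so each singleton $\{1/n\}$ belongs to $\pi_i^0(h)$.
None of these singletons precedes all the others.
\qed

\end{document}
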